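# A Short Proof of the Optimality of Stable Rank Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable rank normalization (SRN) replaces a matrix by the nearest matrix of a prescribed stable rank, optionally keeping its leading singular values. Sanyal, Torr and Dokania solved this non-convex problem in closed form, using Mirsky's inequality, a Hessian computation and Lagrange multipliers. We give a short, self-contained proof of their theorem that needs none of these tools. Up to scale, their solution is a convex combination of the given matrix and its truncated singular value decomposition. Every competitor splits into two pieces with the corresponding norms, and applying Cauchy–Schwarz to each piece proves optimality. The same inequality covers both regimes of the theorem and identifies all minimizers.

## 1 Introduction

The stable ranks of a network's weight matrices appear in bounds on its generalization error (Neyshabur et al., 2018). To control them, Sanyal et al. (2020) introduced SRN, which projects a matrix onto the matrices of stable rank $r$ that share its top $k$ singular values. Their main theorem says that it suffices to rescale the leading part of the spectrum by one factor and the remainder by another.

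Their proof, which also appears in Sanyal (2021, Appendix C.2), has two stages. The first reduces the problem to vectors of singular values through an inequality of Mirsky (1960), derived from a majorization result of Wielandt. The second solves two separate vector problems: $k=0$ by critical points and a Hessian, and $k\ge1$ by Lagrangian duality.

The shortest alternative we know how to assemble from the literature has the same two stages. The reduction is the transfer principle for orthogonally invariant sets (Drusvyatskiy et al., 2015, Proposition 3.5; see also Noferini & Poloni, 2026, Section 3.2). The vector problems are then projections onto a ball and onto a circular cone (for the latter, see Zhou & Chen, 2013). This route removes the calculus, but it rests on von Neumann's trace inequality and, for uniqueness, on its equality case.

We compare an arbitrary feasible matrix with the solution directly, without aligning singular vectors or solving the two vector problems. The only spectral inequality we need is Fan's bound for a single orthogonal projection, which we prove with one identity. For $k\le1$, the bound is just the definition of the spectral norm. This includes the case $k=1$ used in training.

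**Contributions**

- One inequality that proves the optimality of SRN for every $k$, with no differentiation or duality.
- A description of all minimizers, read off from its equality case, and hence the exact condition for uniqueness.

## 2 Background and Intuitions

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the Euclidean norm of a vector.

**Singular Value Decomposition (SVD).** A matrix $W\in\mathbb R^{m\times n}$ of rank $p$ has an SVD $W=\sum_{i=1}^p\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_p>0$. We put $\sigma_i=0$ for $i>p$, and write $\sigma_i(X)$ for the singular values of any other matrix $X$. For $1\le q<p$, the *head* and *tail* of $W$ are

$$
S_1=\sum_{i=1}^q\sigma_iu_iv_i^\top,\qquad S_2=W-S_1 .
$$

They are nonzero and orthogonal, and their norms do not depend on the choice of SVD.

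The head itself is unique exactly when $\sigma_q>\sigma_{q+1}$. With a gap, $u_1,\dots,u_q$ span a fixed sum of eigenspaces of $WW^\top$, and $S_1$ is obtained by projecting the columns of $W$ onto it. With a tie, exchanging terms $q$ and $q+1$ changes $S_1$.

**Definition 2.1 (Stable Rank).** For $X\ne0$, $\operatorname{srank}(X)=\|X\|^2/\sigma_1(X)^2$. It is unchanged by nonzero scaling and lies between $1$ and $\operatorname{rank}X$.

## 3 Why a Convex Combination?

**Shrinking the tail is averaging with the head.** For $0\le\gamma<1$,

$$
Z:=S_1+\gamma S_2=(1-\gamma)S_1+\gamma W. \tag{1}
$$

The first expression is how Sanyal et al. (2020) write the solution. Our proof uses the second.

**Each piece is optimal by itself.** On a sphere centred at the origin, being close to $W$ means having a large inner product with $W$. Among matrices of norm $\|W\|$, the inner product is largest at $W$. Among matrices of norm $\|S_1\|$ and rank at most $q$, it is largest at $S_1$. The latter is a familiar form of the theorem of Eckart & Young (1936), and we derive it in the usual way from the bound of Fan (1949). It remains to notice that every feasible matrix splits as in (1), with pieces of the same norms up to a common factor.

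## 4 Stable Rank Normalization

**The Problem Statement.** Let $W\in\mathbb R^{m\times n}$ have rank $p$. Fix an integer $0\le k<p$ and a real number $1\le r<\operatorname{srank}(W)$. The SRN problem is

$$
\min_{X\in\mathbb R^{m\times n}}\|W-X\|^2\quad\text{s.t.}\quad \operatorname{srank}(X)=r,\qquad \sigma_i(X)=\sigma_i\ \ (1\le i\le k). \tag{2}
$$

**The Solution.** Take the head and tail at $q=\max(1,k)$. We have $q<p$, because $k<p$ and $p\ge\operatorname{srank}(W)>1$. Whenever $r\sigma_1^2\ge\|S_1\|^2$, set

$$
\gamma=\frac{\sqrt{r\sigma_1^2-\|S_1\|^2}}{\|S_2\|}.
$$

**Theorem 1** (Sanyal et al., 2020, Theorem 1, with convexity and uniqueness made precise). *Whenever (2) is feasible, it is solved by $\widehat W_k=\gamma_1S_1+\gamma_2S_2$, with the following coefficients.*

**(a)** *For $k=0$, the problem is feasible and non-convex, and $\gamma=\sqrt{r-1}\,\sigma_1/\|S_2\|$. If $r>1$, then $\gamma_2=(\gamma+r-1)/r$ and $\gamma_1=\gamma_2/\gamma$. If $r=1$, then $(\gamma_1,\gamma_2)=(1,0)$.*

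**(b)** *For $k\ge1$, the problem is feasible exactly when $r\ge\|S_1\|^2/\sigma_1^2$, and then $(\gamma_1,\gamma_2)=(1,\gamma)$. In that case it reduces to a convex problem: with $s=(\sigma_{k+1},\dots,\sigma_{\min(m,n)})$, the program*

$$
\min_{\lambda}\|s-\lambda\|^2\quad\text{s.t.}\quad\lambda\ge0,\qquad\|\lambda\|^2\le r\sigma_1^2-\|S_1\|^2 \tag{3}
$$

*has the same optimal value as (2), and its unique solution lists the remaining singular values of $\widehat W_k$.*

**(c)** *The error $\|W-\widehat W_k\|$ is strictly increasing over the feasible indices $k\ge1$.*

*Moreover, every minimizer of (2) equals $\widehat W_k$ for some SVD of $W$. The minimizer is unique if and only if $\sigma_q>\sigma_{q+1}$.*

The proof is in Appendix A. It also explains the coefficients in (a): $\widehat W_0$ is the orthogonal projection of $W$ onto the line spanned by $\widehat W_1$.

For example, take $W=\operatorname{diag}(3,2,2,1)$ and $r=5/4$. For $k\le1$ we get $\gamma=1/2$, so $\widehat W_1=\operatorname{diag}(3,1,1,\tfrac12)$ is the midpoint of $W$ and its head. Projecting $W$ onto its span gives $\widehat W_0=\tfrac65\widehat W_1$. The indices $k=2,3$ are infeasible.

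**Convexity and Uniqueness.** The original statement calls the case $k\ge1$ convex. This must be understood through the relaxation (3), as it is in the original proof, because a nonempty feasible set of (2) is never convex as a set of matrices.

Uniqueness also needs a hypothesis. For $W=I_3$, $r=2$ and $k=1$, the matrix $(1-\gamma)uu^\top+\gamma I_3$ with $\gamma=1/\sqrt2$ is optimal for every unit vector $u$. The original uniqueness argument assumes distinct singular values, whereas Theorem 1 needs only one gap.

## 5 Conclusion

Writing the SRN solution as a scaled average of a matrix and its head reduces optimality to two applications of Cauchy–Schwarz and one bound on a projection. The regimes $k=0$ and $k\ge1$ differ only in whether the overall scale is free.

## A Technical Proofs

Appendix A.1 proves Theorem 1. Its one auxiliary lemma is proved in Appendix A.2.

### A.1 Proof of the Main Theorem

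**Feasibility.** Let $X$ be feasible, with head $X_1$ and tail $X_2$ at index $q$, and put $t=\sigma_1(X)/\sigma_1>0$. The top $q$ singular values of $X$ are $t\sigma_1,\dots,t\sigma_q$. For $k=0$ this is the definition of $t$, and for $k\ge1$ it is the constraint, with $t=1$. Since $\|X\|^2=t^2r\sigma_1^2$,

$$
\|X_1\|=t\|S_1\|,\qquad \|X_2\|^2=t^2\big(r\sigma_1^2-\|S_1\|^2\big). \tag{4}
$$

Feasibility therefore requires $r\sigma_1^2\ge\|S_1\|^2$. Assume this from now on; it is automatic for $k=0$.

Since $r\sigma_1^2<\|W\|^2$, we have $0\le\gamma<1$. Thus $Z=S_1+\gamma S_2$ has top singular values $\sigma_1,\dots,\sigma_q$, and $\|Z\|^2=r\sigma_1^2$. So $Z$ is feasible, and for $k=0$ so are all its positive multiples.

**The inequality.** Split $X$ in the manner of (1):

$$
X=(1-\gamma)X_1+Y,\qquad Y=\gamma X_1+X_2 .
$$

By (4), the two orthogonal summands of $Y$ have norms $t\gamma\|S_1\|$ and $t\gamma\|S_2\|$, so $\|Y\|=t\gamma\|W\|$. Let $P$ be the orthogonal projection onto the column space of $X_1$. It has rank $q$, so $\|PW\|\le\|S_1\|$ by Lemma 2. Applying Cauchy–Schwarz to each term gives

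$$
\langle W,X\rangle=(1-\gamma)\langle PW,X_1\rangle+\langle W,Y\rangle\ \le\ (1-\gamma)\,t\|S_1\|^2+t\gamma\|W\|^2=\langle W,tZ\rangle . \tag{5}
$$

As $\|X\|=\|tZ\|$, this says that $\|W-X\|\ge\|W-tZ\|$. It remains to choose $t$.

**Proof for Case (a).** Here $t>0$ is free, and $\|W-tZ\|$ has its unique minimum at

$$
t=\gamma_1:=\frac{\langle W,Z\rangle}{\|Z\|^2}=\frac{\sigma_1^2+\gamma\|S_2\|^2}{r\sigma_1^2}>0 .
$$

Hence $\gamma_1Z$ is optimal, and $\gamma_2=\gamma\gamma_1$. The identity $\gamma^2\|S_2\|^2=(r-1)\sigma_1^2$ gives $\gamma_2=(\gamma+r-1)/r$. If $r>1$, then $\gamma>0$ and $\gamma_1=\gamma_2/\gamma$. If $r=1$, then $\gamma=0$ and $(\gamma_1,\gamma_2)=(1,0)$.

The feasible set contains $\pm Z$ but not their midpoint, so it is non-convex. The same holds for every feasible $k$.

**Proof for Case (b).** Here $t=1$, so $Z$ is optimal, with error $(1-\gamma)\|S_2\|$.

In (3), we have $\|s\|=\|S_2\|$, and the norm constraint reads $\|\lambda\|\le\gamma\|s\|$. The triangle inequality gives $\|s-\lambda\|\ge(1-\gamma)\|S_2\|$, with equality exactly at $\lambda=\gamma s$.

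**Proof for Case (c).** The error just found, which is also the starting point of Sanyal et al. (2020) for this part, can be written as

$$
(1-\gamma)\|S_2\|=\frac{(1-\gamma^2)\|S_2\|^2}{(1+\gamma)\|S_2\|}=\frac{\|W\|^2-r\sigma_1^2}{\|S_2\|+\sqrt{r\sigma_1^2-\|S_1\|^2}} .
$$

The last numerator is positive and independent of $k$. Its denominator strictly decreases as $k$ grows.

**Uniqueness.** If $X$ is a minimizer, then $t=\gamma_1$ and (5) is an equality. Since $1-\gamma>0$, this forces $\|PW\|=\|S_1\|$ and equality in both uses of Cauchy–Schwarz. The known norms then give $X_1=tPW$ and $Y=t\gamma W$. By Lemma 2, $PW=S_1$ for some SVD of $W$, and so

$$
X=\gamma_1\big((1-\gamma)S_1+\gamma W\big)=\widehat W_k .
$$

Every choice of head gives a minimizer, and different heads give different minimizers because $\gamma_1(1-\gamma)>0$. The minimizer is therefore unique exactly when the head is, that is, when $\sigma_q>\sigma_{q+1}$. ∎

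### A.2 Auxiliary Lemma

The lemma and its proof are classical (Fan, 1949).

**Lemma 2.** *If $P$ is an orthogonal projection of rank $q$ on $\mathbb R^m$, then $\|PW\|\le\|S_1\|$. If equality holds, then $PW=S_1$ for some SVD of $W$.*

*Proof.* Extend the $u_i$ to an orthonormal basis of $\mathbb R^m$. The numbers $w_i=\|Pu_i\|^2$ lie in $[0,1]$ and sum to $\operatorname{tr}P=q$, and $\|PW\|^2=\sum_i\sigma_i^2w_i$. Hence

$$
\|S_1\|^2-\|PW\|^2=\sum_{i\le q}(\sigma_i^2-\sigma_q^2)(1-w_i)+\sum_{i>q}(\sigma_q^2-\sigma_i^2)\,w_i\ \ge\ 0 .
$$

At equality, $P$ fixes each $u_i$ with $\sigma_i>\sigma_q$ and annihilates each $u_i$ with $\sigma_i<\sigma_q$. Being symmetric, it preserves the span of the remaining $u_i$, which is the $\sigma_q^2$-eigenspace of $WW^\top$. Any orthonormal basis of that space can be used in the SVD, with $v_i=W^\top u_i/\sigma_q$. Choose one consisting of eigenvectors of $P$, listing those with eigenvalue $1$ first. Since $P$ has rank $q$, we get $P=\sum_{i\le q}u_iu_i^\top$, and so $PW=S_1$. ∎
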